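# Monotonic Power of HAR Tests Under Nonstationarity and Strong Dependence: A Sharp Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a one-sided test on a time-varying mean can control size under strong autocorrelation and also have power that rises monotonically to one with the magnitude of the alternative. The null errors are time-varying AR(1) processes with roots in $[0,1]$ and weakly dependent innovations. They have a bounded number of regimes, each with its own order of persistence and an unrestricted scale. The alternatives are the nonnegative mean paths or, more generally, the paths whose sum is at least a given multiple of their negative part. For null families closed under two natural operations on regimes, the two goals are asymptotically compatible if and only if the errors, restricted to any union of regimes, fall in this cone of alternatives with limiting probability at most the level $\alpha$. For nonnegative paths and Gaussian errors, the condition is that the limiting correlation between the first and last error of every regime be at most $\sin(\pi\alpha)$. An explicit test based on drawdowns of the partial sums attains the boundary. Its power is exactly monotonic in finite samples for every error distribution. Under weak dependence, it has the asymptotic power of the test that knows the long-run variance, uniformly over nonnegative paths of any shape, duration and magnitude.

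## 1 Introduction

Heteroskedasticity and autocorrelation robust (HAR) tests standardize a statistic by an estimate of its long-run variance (LRV) [Newey and West (1987), Andrews (1991)]. When dependence is strong, size control calls for an estimate that reacts strongly to persistence, for example through prewhitening [Andrews and Monahan (1992)]. A time-varying mean also looks like persistence. The estimate then grows with the alternative, and power can fall as the null hypothesis is violated more severely. This is the non-monotonic power problem of Perron (1991), Vogelsang (1999) and Crainiceanu and Vogelsang (2007).

Many remedies have been proposed. They remove the mean by smoothing or differencing [Altissimo and Corradi (2003), Juhl and Xiao (2009), Chan (2022)], build the break into a self-normalizer [Shao and Zhang (2010), Heinrichs and Mies (2026)], or smooth autocovariances over time [Casini (2023), Casini, Deng and Perron (2021)]. Their power guarantees are asymptotic and are obtained under weak dependence.

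Casini and Perron (2024) set out the full objective. A test should be valid under nonstationarity, use standard critical values, keep its size under strong dependence, and have monotonic power against nonstationary alternatives. They proposed local prewhitening to this end. Their theory assumes summable autocovariances, and their power theorem concerns one step alternative as the sample size grows. It leaves open whether the objective can be met when the roots approach one and the shape of the alternative is unrestricted.

We answer this question for a scalar mean. The model is the one that motivates local prewhitening: a time-varying autoregression with weakly dependent residuals and a bounded number of regimes. Let $\mathcal C$ be one of the cones of alternatives described in the abstract. Let $p_T$ be the largest null probability that the errors on some union of regimes form a path in $\mathcal C$. There are three main results.

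First, suppose the null family is closed under rescaling regimes and replacing them by white noise. Then any test whose power rises to one along every ray of $\mathcal C$ has size at least $p_T$. This holds in finite samples.

Second, there is no other obstruction. We construct a test with a normal critical value whose size is $\max\{\alpha,p_T\}+o(1)$. The null family may mix weakly dependent, moderately persistent and near-integrated regimes. Adding a path in $\mathcal C$ to the data never turns a rejection into an acceptance, so power is exactly monotonic whatever the error distribution. Under weak dependence the test has oracle power uniformly over all nonnegative paths, from a constant shift to a single outlier.

Third, for nonnegative paths the boundary is explicit. For stationary Gaussian AR(1) errors with unknown scale and root in $[0,e^{-c/T}]$, size control and monotonic power are compatible if and only if
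$$c\ \ge\ -\log\sin(\pi\alpha).$$
The right side is about $1.855$ at the 5% level. Below this value, no choice of kernel, bandwidth or prewhitening achieves both.

We also show that there is no such limit on persistence when a constant mean is tested against nondecreasing paths, provided the regime lengths are proportional to $T$.

The closest impossibility results are those of Preinerstorfer and Pötscher (2016) and Preinerstorfer (2017). They concern size and infimal power for alternatives in the span of given regressors. Müller (2014) and Sayginsoy and Vogelsang (2011) develop tests that allow for roots near one. To our knowledge, no earlier result locates the boundary for monotonic power against nonparametric alternatives.

Several of our tools are borrowed. Monotonicity of a test in a cone order is studied in order-restricted inference [Cohen and Sackrowitz (1998)], and sign-change tests based on sums are coordinatewise monotone [cf. Hartigan (1969)]. Our lower bound uses the classical device of mixing alternatives to imitate a null distribution. Our LRV estimator is a relative of the truncated variation [Łochowski (2011), Łochowski and Miłoś (2013)], and its analysis uses the renewal structure of Neveu and Pitman (1989). Heinrichs and Mies (2026) use functionals that are invariant to changes of clock to handle nonstationarity, and ours has this invariance too.

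Section 2 describes the model and the test. Sections 3 and 4 study size and power, and Section 5 establishes the boundary. Section 6 treats structural change and Section 7 concludes. All proofs are in the supplemental material at the end.

## 2 The Statistical Environment

We observe $X=\mu+V\in\mathbb R^T$ and test $H_0:\mu=0$ at level $\alpha\in(0,1/2)$. Let $z=\Phi^{-1}(1-\alpha)$. In a forecast comparison, $X_t$ is a loss differential.

For a vector $x$, write $S(x)=\sum_t x_t$ and $\|x\|=\sum_t|x_t|$. The vectors $x^+,x^-\ge0$ are its positive and negative parts. For a set of dates $I$, the vector $x_I$ equals $x$ on $I$ and zero elsewhere.

### 2.1 Alternatives and Monotonic Power

For $0<\lambda<\infty$ define
$$Q_\lambda(\mu)=S(\mu)-\lambda\|\mu^-\|,\qquad \mathcal C_\lambda=\{\mu:Q_\lambda(\mu)\ge0\},$$
and let $\mathcal C_\infty=\{\mu:\mu\ge0\}$. These are convex cones, and they impose no smoothness. In a forecast comparison, $\mathcal C_\infty$ says that one model is never worse than the other. A finite $\lambda$ allows reversals. Every path with a positive sum belongs to $\mathcal C_\lambda$ for small enough $\lambda$.

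A test is a measurable map $\varphi:\mathbb R^T\to[0,1]$. Let $e\sim\mathscr N(0,I_T)$ and $\beta_\varphi(\mu)=\mathbb E\varphi(\mu+e)$.

**Definition 2.1.** A test has *monotonic power* on $\mathcal C_\lambda$ if $\delta\mapsto\beta_\varphi(\delta\mu)$ is nondecreasing on $[0,\infty)$ for every $\mu\in\mathcal C_\lambda$. Its *limiting power* is then
$$\beta_\infty(\varphi)=\inf_{\mu\in\mathcal C_\lambda\setminus\{0\}}\ \lim_{\delta\to\infty}\beta_\varphi(\delta\mu).$$

The definition asks for monotonicity only under Gaussian white noise, which strengthens the impossibility result. Our test is monotonic under every error distribution.

### 2.2 The Errors

We use two models for $V$. The first describes weak dependence with general nonstationarity. Couplings may be constructed on an enlarged probability space.

**Assumption 2.1.** There are numbers $\sigma=\sigma_T>0$, $\Delta_T\to0$ and $0=v_0\le\dots\le v_T=1$, and a standard Brownian motion $W$, such that
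$$E_T\triangleq\max_{1\le t\le T}\ \sup_{v\in[v_{t-1},v_t]}\Big|\sigma^{-1}\sum_{s\le t}V_s-W(v)\Big|=O_{\mathbb P}(\Delta_T).$$

Here $\sigma^2/T$ plays the role of the LRV, and the variance clock $(v_t)$ is otherwise arbitrary. The *oracle test* rejects when $S(X)>z\sigma$.

The second model allows strong dependence. Fix an integer $K\ge2$, a number $\kappa\in(0,1/3)$ and a sequence $\epsilon_T\to0$.

**Assumption 2.2.** The sample is divided into at most $K$ intervals, called regimes, each of length at least $T^\kappa$. On a regime of length $\ell$, with dates renumbered $k=1,\dots,\ell$,
$$V_k=\omega Y_k,\qquad Y_k=a_kY_{k-1}+u_k,\qquad Y_0=u_0,$$
where $\omega>0$ is arbitrary and $a_k\in[0,1]$. Each regime has a memory length $L\in[1,\ell]$ for which the following hold.

(i) Either (a) the numbers $b_k=1/(1-a_k)$ lie in $[L/K,KL]$ and $\sum_k|b_k-b_{k-1}|\le KL$, or (b) $L=\ell$ and $\ell(1-a_k)\le K$ for all $k$.

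(ii) There are centered Gaussian variables $g_0,\dots,g_\ell$, independent within and across regimes, with $\mathrm{Var}(g_0)\le KL$ and $\mathrm{Var}(g_k)\in[1/K,K]$ for $k\ge1$, such that
$$\mathbb P\Big(\max_{0\le k\le\ell}\Big|\sum_{i=0}^k(u_i-g_i)\Big|>\ell^{1/2-\kappa}\Big)\le\epsilon_T.$$

Part (i) covers fixed roots, moderate deviations from unity, local-to-unity roots and unit roots. The break dates, roots and scales are unknown and may depend on $T$.

Part (ii) allows non-Gaussian, serially correlated innovations. For example, Theorem 3.1 of Mies and Steland (2023) gives a coupling at a polynomial rate, with $\mathrm{Var}(g_k)$ equal to the local LRV. It applies to causal arrays with bounded moments of some order above two, physical dependence of order $j^{-\beta}$ with $\beta>2$, and generating maps of bounded variation in time. When the local LRV is bounded away from zero, such arrays also satisfy Assumption 2.1 with a polynomial rate.

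Let $\widetilde Y$ solve the same recursion with $g$ in place of $u$, and put $\widetilde V=\omega\widetilde Y$. The *end-to-end correlation* of a regime is $\varrho=\mathrm{Corr}(\widetilde Y_1,\widetilde Y_\ell)$.

A *null family* $\mathbf P_T$ is any set of distributions satisfying Assumption 2.2, each with a given representation of that form. Define
$$\alpha_T(\varphi)=\sup_{\mathbf P_T}\mathbb E\varphi(V),\qquad p_T(\lambda)=\sup_{\mathbf P_T}\ \max_I\ \mathbb P(V_I\in\mathcal C_\lambda),$$
where $I$ ranges over nonempty unions of regimes. Let $\varrho_T$ be the supremum of $\varrho$ over all regimes of all members.

The next condition is used only for lower bounds.

**Assumption 2.3.** Every member of $\mathbf P_T$ has a Lebesgue density, and the law of $e$ is a member. If the law of $V$ is a member, so is the law of $\delta V_I+e_{I^c}$, for every $\delta>0$ and every nonempty union $I$ of regimes, with $e$ independent of $V$.

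For a family with one regime, the last requirement says only that the scale is unknown.

### 2.3 The Drawdown LRV Estimator and the Test

Define
$$D_k(x)=\max\Big\{-\sum_{j=1}^k\sum_{t\in I_j}x_t\Big\},$$
where the maximum is over disjoint, possibly empty, intervals $I_1,\dots,I_k$. This is the largest total fall of the partial sums over $k$ episodes. Dynamic programming computes it in $O(kT)$ operations.

Throughout, $n=n_T\to\infty$ is an integer with $n^k/T\to0$ for every $k$. One choice is $n=\lceil\log T\rceil$. Let $f(x)=x+x^+/n$, applied coordinatewise, and set
$$\widehat\sigma(x)=\frac{D_n(x)}{\sqrt{2n}},\qquad G(x)=D_{n^2}(f(x)).$$

The LRV estimator is $\widehat\sigma(X)^2/T$. It uses only falls of the partial sums, so a nonnegative mean cannot inflate it.

The term $G$ takes the place of prewhitening. A weakly dependent series changes sign so often that slightly enlarging its positive values removes every large fall. A persistent series keeps its sign over long stretches, and then $G(x)$ is close to $\|x^-\|$.

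For $\lambda\in(0,\infty]$ put
$$\lambda_n=\frac{\min(\lambda,n)-z/\sqrt{2n}}{1+1/n},\qquad \Lambda(x)=S(x)-z\,\widehat\sigma(x)-\lambda_nG(x).$$
We take $n$ large enough that $\lambda_n>0$. The test is
$$\varphi_\lambda(X)=\mathbf 1\{\Lambda(X)>0\}.$$

## 3 Large-Sample Results Under the Null Hypothesis

**Theorem 3.1.** *Suppose Assumption 2.1 holds.*

*(i) If $\sqrt n\,\Delta_T\to0$, then $\widehat\sigma(V)/\sigma\to1$ in probability.*

*(ii) If $n^k\Delta_T\to0$ for every $k$, then $\lambda_nG(V)=o_{\mathbb P}(\sigma)$ and $\mathbb E\varphi_\lambda(V)\to\alpha$.*

Both rate conditions hold automatically when $\Delta_T$ decays polynomially. The next result covers all the degrees of persistence in Assumption 2.2 at once.

**Theorem 3.2.** *For every null family and every $\lambda\in(0,\infty]$,*
$$\alpha_T(\varphi_\lambda)\le\max\{\alpha,p_T(\lambda)\}+o(1).$$
*Moreover,*
$$p_T(\infty)=\pi^{-1}\arcsin\varrho_T+o(1).$$

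The delicate case is a sample in which weakly dependent and near-integrated regimes contribute comparably to $S(V)$. Either kind can cause a rejection, so a union bound gives only $\alpha+p_T(\lambda)$. For finite $\lambda$, we obtain the maximum from the concavity of $Q_\lambda$ and Ehrhard's inequality. This step makes the boundary in Section 5 exact.

## 4 Results About Power

**Theorem 4.1.** *Let $\lambda\in(0,\infty]$ and $\lambda_n>0$. For all $x,\mu\in\mathbb R^T$,*
$$\Lambda(x+\mu)\ge\Lambda(x)+Q_{\min(\lambda,n)}(\mu).\tag{4.1}$$
*Hence $\varphi_\lambda(x+\mu)\ge\varphi_\lambda(x)$ whenever $\mu\in\mathcal C_\lambda$. For every $T$, every distribution of $V$ and every nonzero $\mu\in\mathcal C_\lambda$, the power $\mathbb E\varphi_\lambda(V+\delta\mu)$ is nondecreasing in $\delta$ and tends to one as $\delta\to\infty$.*

The inequality holds for each realization, so $\mu$ may depend on $V$. In a forecast comparison, a model found inferior cannot escape rejection by incurring larger losses. It also follows that the size bound of Theorem 3.2 holds under the composite null hypothesis $-\mu\in\mathcal C_\lambda$.

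Under weak dependence, exact monotonicity has no first-order cost against the following alternatives.

**Theorem 4.2.** *Suppose Assumption 2.1 holds and $n^k\Delta_T\to0$ for every $k$. Fix $M\ge0$ and let*
$$\mathcal M_T=\{\mu:\mu_t\ge-M\sigma(v_t-v_{t-1})\text{ for all }t\}.$$
*Then, for every $\lambda\in(0,\infty]$,*
$$\sup_{\mu\in\mathcal M_T}\big|\mathbb E\varphi_\lambda(V+\mu)-\Phi(S(\mu)/\sigma-z)\big|\to0.$$

The set $\mathcal M_T$ contains every nonnegative path. When the local LRV is bounded above and away from zero, it also covers signed local alternatives of order $T^{-1/2}$.

By Lemma S.A.3(iii), the theorem applies under Assumption 2.2 whenever every regime has $\ell/L\ge c_T$. Here $c_T\to\infty$ may be any prescribed sequence, provided $n$ grows more slowly than every power of $c_T$.

## 5 The Boundary Between Size Control and Monotonic Power

**Theorem 5.1.** *Suppose Assumption 2.3 holds. For every $T$, every test $\varphi$, every member of $\mathbf P_T$ and every nonempty union $I$ of its regimes,*
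$$\mathbb E\Big[\liminf_{\delta\to\infty}\beta_\varphi(\delta V_I)\Big]\le\alpha_T(\varphi).\tag{5.1}$$
*In particular, if $\varphi$ has monotonic power on $\mathcal C_\lambda$, then*
$$\beta_\infty(\varphi)\,p_T(\lambda)\le\alpha_T(\varphi).$$

This bound and the results of Sections 3 and 4 give the main theorem.

**Theorem 5.2.** *Let $\mathbf P_T$ satisfy Assumptions 2.2 and 2.3, and let $\lambda\in(0,\infty]$. The following are equivalent.*

*(a) $\limsup_T p_T(\lambda)\le\alpha$.*

*(b) There are tests $\varphi_T$ with monotonic power on $\mathcal C_\lambda$ such that $\beta_\infty(\varphi_T)\to1$ and $\limsup_T\alpha_T(\varphi_T)\le\alpha$.*

*(c) $\alpha_T(\varphi_\lambda)\to\alpha$.*

*For $\lambda=\infty$, they are also equivalent to*
$$\limsup_T\varrho_T\le\sin(\pi\alpha).$$
*Whether or not they hold, $\alpha_T(\varphi_\lambda)=\max\{\alpha,p_T(\lambda)\}+o(1)$. The supremum of the limiting power over all level-$\alpha$ tests with monotonic power on $\mathcal C_\lambda$ is*
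$$\frac{\alpha}{\max\{\alpha,p_T(\lambda)\}}+o(1).$$

Thus, whenever some test meets the weak requirement (b), the test $\varphi_\lambda$ is valid and has the stronger properties of Theorems 4.1 and 4.2.

The condition involves the initial value as well as the root. A unit root started at zero has $\varrho\to0$, so it creates no conflict when $\lambda=\infty$. The condition also applies to each regime separately. A single persistent regime can rule out (b), even if it covers a vanishing fraction of the sample.

Let $U$ be the centered stationary Gaussian process with continuous paths and covariance $e^{-|s-t|}$.

**Corollary 5.1.** *Fix $c>0$. Let $\mathbf P_T$ consist of the stationary Gaussian AR(1) laws with arbitrary scale and root in $[0,e^{-c/T}]$, each viewed as one regime. Put $p=\pi^{-1}\arcsin e^{-c}$.*

*(i) For $\lambda=\infty$, statements (a)–(c) hold if and only if $c\ge-\log\sin(\pi\alpha)$.*

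*(ii) For $\lambda<\infty$, they hold if and only if*
$$\sup_{c'\ge c}\ \mathbb P\Big(\int_0^{c'}U\ge\lambda\int_0^{c'}U^-\Big)\le\alpha.$$

*(iii) Suppose $p>\alpha$. Let $\varphi_T$ have asymptotic size at most $\alpha$ and be consistent, under white noise, against $\mu_t=m(t/T)$ for every fixed continuous $m>0$. Then for all large $T$ there is such a path along which $\beta_{\varphi_T}(\delta\mu)$ falls by at least $1-\alpha/p-o(1)$ as $\delta$ increases from one.*

For $\alpha=0.05$ and $c=1$, we have $p\approx0.12$, and the best limiting power is about $0.42$. Part (iii) shows that the conflict already arises for positive continuous shapes. In part (ii), the probability at $c'=c$ tends to $1/2$ as $\lambda\downarrow0$. For every fixed $c$, therefore, some restriction on sign reversals is unavoidable.

## 6 Extension to Tests for Structural Change

Now let the null hypothesis be that $\mu$ is constant, and let the alternatives be the nondecreasing paths. These include one upward break, any number of upward breaks, and increasing trends. A near-integrated path is very unlikely to be nondecreasing, which suggests that persistence creates no obstruction here.

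Put $w_t=(t-(T+1)/2)/T$ and $x^\circ_t=w_t(x_t-\bar x)$. Then $S(x^\circ)$ is the contrast of Chernoff and Zacks (1964). Let $h=\lfloor T/n^2\rfloor$. Say that $x$ has a *descent* if there are two intervals of $h$ dates, $J$ entirely before $J'$, with $\min_Jx>\max_{J'}x$. Define
$$\varphi^\circ(x)=\mathbf 1\{S(x^\circ)>z\,\widehat\sigma(x^\circ)\text{ and $x$ has no descent}\}.$$
This test is invariant to adding a constant to the data.

**Theorem 6.1.** *(i) If $n\ge2z^2$ and $h\ge1$, then $\varphi^\circ(x+\mu)\ge\varphi^\circ(x)$ for every $x$ and every nondecreasing $\mu$.*

*(ii) $\limsup_T\alpha_T(\varphi^\circ)\le\alpha$ for every null family whose regimes have length at least $T/K$.*

*(iii) Consider a sequence of such laws with $n^kL/\ell\to0$ in every regime, for every $k$. There are numbers $\sigma^\circ$ such that $S(V^\circ)/\sigma^\circ\Rightarrow\mathscr N(0,1)$ and*
$$\sup_{\mu\text{ nondecreasing}}\big|\mathbb E\varphi^\circ(V+\mu)-\Phi(S(\mu^\circ)/\sigma^\circ-z)\big|\to0.$$

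## 7 Conclusions

Under Assumptions 2.2 and 2.3, size control and monotonic power on $\mathcal C_\lambda$ conflict only to the extent that the errors themselves can form a path in $\mathcal C_\lambda$. When the limiting probability of this is at most $\alpha$, one explicit test has correct asymptotic size, exactly monotonic power and, under weak dependence, oracle power against nonnegative paths. Otherwise no valid test has monotonic power with limiting power near one.

The results concern one-sided tests on a scalar series whose strong persistence comes from a first-order autoregression. The size and efficiency statements are first-order asymptotic, and we report no simulations. The penalty $G$ may make the test conservative in samples of ordinary length, so its finite-sample calibration remains to be studied.

---

# Supplemental Material

## S.A Preliminaries

The letter $C$ denotes positive constants that depend only on $K$. We write "w.h.p." for "with probability tending to one".

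The map $D_k$ is a maximum of linear forms with coefficients in $\{0,-1\}$, one of which is zero. It is therefore nonnegative, positively homogeneous and nonincreasing in each coordinate, and
$$D_k(x)-\|y^+\|\le D_k(x+y)\le D_k(x)+\|y^-\|.\tag{S.1}$$

For a continuous path on $[0,1]$, let $D_k(W)$ be the supremum of $\sum_{j\le k}(W(s_j)-W(t_j))$ over $0\le s_1\le t_1\le\dots\le s_k\le t_k\le1$.

**Lemma S.A.1.** *For standard Brownian motion, $D_n(W)/\sqrt{2n}\to1$ in probability.*

*Proof.* Let $d=(2n)^{-1/2}$ and $T_0=0$. For odd $i$, let $T_i$ be the first time after $T_{i-1}$ at which $W$ is $d$ below its maximum since $T_{i-1}$. For even $i$, let it be the first time at which $W$ is $d$ above its minimum since $T_{i-1}$. Let $\xi_i\ge0$ be the distance from $W(T_{i-1})$ to this extremum at time $T_i$.

By the strong Markov property, symmetry and scaling, the pairs $((T_i-T_{i-1})/d^2,\ \xi_i/d)$ are i.i.d. with a law free of $d$. Both components have mean one. Indeed, the running maximum minus $W$ is a reflected Brownian motion, so $\mathbb ET_1=d^2$. Optional stopping then gives $0=\mathbb EW(T_1)=\mathbb E\xi_1-d$.

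Fix $\eta\in(0,1)$, and put $k_-=\lfloor(1-\eta)n\rfloor$ and $k_+=\lceil(1+\eta)n\rceil$. By the law of large numbers, $T_{2k_-}<1<T_{2k_+}$ w.h.p.

From the maximum in phase $2i-1$ to the minimum in phase $2i$, the path falls by $d+\xi_{2i}$. Hence, w.h.p.,
$$D_n(W)\ge\sum_{i\le k_-}(d+\xi_{2i})=(1-\eta+o_{\mathbb P}(1))\sqrt{2n}.$$

For the upper bound, let $F$ be the running maximum minus $d/2$ during odd phases and the running minimum plus $d/2$ during even phases. Then $F$ is continuous and $|W-F|\le d/2$. It is nondecreasing in odd phases and decreases by a total of $\xi_{2i}$ in phase $2i$. Any fall of $W$ exceeds the corresponding fall of $F$ by at most $d$. Hence, w.h.p.,
$$D_n(W)\le nd+\sum_{i\le k_+}\xi_{2i}=(1+\eta/2+o_{\mathbb P}(1))\sqrt{2n}.\qquad\square$$

**Lemma S.A.2.** *Suppose Assumption 2.1 holds, and let $m=\lceil\Delta_T^{-1/4}\rceil$.*

*(i) $|D_k(V)/\sigma-D_k(W)|\le2kE_T$ for every $k$.*

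*(ii) W.h.p., every interval $I=(s,t]$ with $v_t-v_s>2/m$ satisfies $\min\{\|V_I^+\|,\|V_I^-\|\}\ge\sigma m/4$.*

*(iii) If $n^k\Delta_T\to0$ for every $k$, then $\sup_y nG(V-y)=o_{\mathbb P}(\sigma)$. The supremum is over vectors with $0\le y_t\le M\sigma(v_t-v_{t-1})$, for fixed $M$.*

*Proof.* (i) Consider the maps $t\mapsto v_t$ and $v\mapsto t(v)=\min\{t:v_t\ge v\}$. Both preserve order. Under either one, the normalized partial sum and $W$ differ by at most $E_T$. Apply them to the $2k$ endpoints.

(ii) Divide $[0,1]$ into $m$ equal blocks, and each block into $m^3$ equal cells. Within a block, sum the positive parts of the increments of $W$ over the cells. This sum has mean $m/\sqrt{2\pi}$ and variance at most $1/m$. By Chebyshev's inequality, w.h.p. all $m$ sums exceed $m/3$.

If $v_t-v_s>2/m$, then $(v_s,v_t]$ contains a closed block. Mapping the endpoints of its cells by $t(\cdot)$ gives, w.h.p. and simultaneously for all such $I$,
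$$\|V_I^+\|/\sigma\ge m/3-2m^3E_T\ge m/4.$$
The same argument applies to $-V$.

(iii) If $v_t-v_s>2/m$, part (ii) gives
$$-\sigma^{-1}\sum_{i\in I}f(V_i-y_i)\le2\sup|W|+2E_T+M-\frac{m/4-M}{n}.$$
The right side is negative w.h.p., because $m/n\to\infty$.

For the remaining intervals, use $f(x)\ge x$ and the Hölder continuity of $W$ with exponent $4/9$. Uniformly in $I$ and $y$,
$$-\sigma^{-1}\sum_{i\in I}f(V_i-y_i)\le\sup_{|v-v'|\le2/m}|W(v)-W(v')|+2E_T+\frac{2M}{m}=O_{\mathbb P}(\Delta_T^{1/9}).$$
Since $G$ uses $n^2$ intervals, $\sup_ynG(V-y)=O_{\mathbb P}(\sigma n^3\Delta_T^{1/9})=o_{\mathbb P}(\sigma)$. $\square$

The next two lemmas concern an arbitrary sequence of regimes satisfying Assumption 2.2. For such a regime write
$$c=\ell/L\ge1,\qquad\tau=L\sqrt\ell.$$

**Lemma S.A.3.** *(i) With probability at least $1-\epsilon_T$, $\max_k|Y_k-\widetilde Y_k|\le2\ell^{1/2-\kappa}$.*

*(ii) The covariances of $\widetilde Y$ are nonnegative, and*
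$$\mathrm{Var}\,\widetilde Y_k\le CL,\qquad\mathrm{Var}\,S(\widetilde Y)\le C\tau^2,\qquad\mathbb E(\widetilde Y_k-\widetilde Y_i)^2\le C|k-i|.$$
*Also, $\mathrm{Var}\,\widetilde Y_k\ge L/C$ for $k\ge L$.*

*(iii) If $c\to\infty$, then $\|\widetilde Y^-\|\ge\tau\sqrt c/C$ w.h.p., and*
$$\max_t\Big|\sum_{k=1}^t(Y_k-b_kg_k)\Big|=O_{\mathbb P}\big(\tau(c^{-3/8}+T^{-\kappa^2})\big).\tag{S.2}$$
*Consequently, a concatenation of regimes of $V$ with $\min c\to\infty$ satisfies Assumption 2.1 with*
$$\Delta_T=(\min c)^{-3/8}+T^{-\kappa^2},\qquad\sigma W(1)=\sum\omega b_kg_k,\qquad\sigma^2\asymp\sum\omega^2\tau^2.$$
*The first sum is over its dates and the second over its regimes.*

*(iv) If $c<n^{3/2}$, then $\|Y-\widetilde Y\|=o_{\mathbb P}(\tau)$. With $N=\lfloor n^2/K\rfloor$,*
$$D_N(f(Y))\ge\|\widetilde Y^-\|-o_{\mathbb P}(\tau\sqrt c).$$

*Proof.* (i) Put $r_k=\sum_{i=0}^k(u_i-g_i)$ and $y_k=Y_k-\widetilde Y_k-r_k$. Then $y_0=0$ and
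$$y_k=a_ky_{k-1}-(1-a_k)r_{k-1}.$$
By induction $|y_k|\le\max_i|r_i|$, so $|Y_k-\widetilde Y_k|\le2\max_i|r_i|$.

(ii) The coefficient of $g_i$ in $\widetilde Y_k$ is $a_{i+1}\cdots a_k\ge0$. It is at most $(1-1/(KL))^{k-i}$ in case (a), and at most one in case (b). This gives $\mathrm{Var}\,\widetilde Y_k\le CL$. It also shows that the coefficient of $g_i$ in $S(\widetilde Y)$ is at most $KL$, which gives the second bound.

In both cases $1-a_k\le K/L$, so
$$1-a_{i+1}\cdots a_k\le K(k-i)/L.$$
For $i<k$, the difference $\widetilde Y_k-\widetilde Y_i$ is $-(1-a_{i+1}\cdots a_k)\widetilde Y_i$ plus an independent term of variance at most $K(k-i)$. The factor in parentheses lies in $[0,1]$, so the third bound follows. Finally, the coefficients with $0\le k-i\le L/(2K)$ are at least $1/2$. This gives the lower bound on the variance.

(iii) By (ii), for large $T$,
$$\mathbb E\|\widetilde Y^-\|\ge\ell\sqrt L/C=\tau\sqrt c/C.$$
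The derivative of $\|\widetilde Y^-\|$ in $g_i$ is bounded in absolute value by the coefficient of $g_i$ in $S(\widetilde Y)$. The Gaussian Poincaré inequality therefore gives $\mathrm{Var}\|\widetilde Y^-\|\le C\tau^2$. This proves the first claim.

Since $c\to\infty$, case (a) applies. The recursion can be written as
$$Y_{k-1}=b_kg_k+b_k\big[(r_k-Y_k)-(r_{k-1}-Y_{k-1})\big].$$
Summation by parts and the bound in (i) show that the left side of (S.2) is at most $CL(\max|r_k|+\max|\widetilde Y_k|)$.

On a block of $\lceil L\rceil$ dates following date $i$, the induction used in (i) bounds $|\widetilde Y_k|$ by $|\widetilde Y_i|$ plus twice the largest absolute partial sum of $g$ in the block. By Doob's inequality, the maximum over the block has eighth moment at most $CL^4$. There are at most $2c$ blocks, so $\max|\widetilde Y_k|=O_{\mathbb P}(L^{1/2}c^{1/8})$. Together with $\ell^{-\kappa}\le T^{-\kappa^2}$, this proves (S.2).

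For the last claim, embed the concatenated Gaussian walk $\sigma^{-1}\sum\omega b_kg_k$ in a Brownian motion by inserting independent bridges. Each step has variance at most $CT^{-\kappa}$. The oscillation of $W$ within steps is thus $O_{\mathbb P}(T^{-\kappa/3})$, and $\kappa/3>\kappa^2$.

(iv) By (i), w.h.p. $\|Y-\widetilde Y\|\le2\tau c\,\ell^{-\kappa}=o(\tau)$.

Divide the regime into $N$ blocks of length at most $2\ell/N$. For a block $J$ with first date $k_J$, put $O_J=\sum_{k\in J}|\widetilde Y_k-\widetilde Y_{k_J}|$. If $\widetilde Y_{k_J}<0$, then $\|\widetilde Y_J^+\|\le O_J$, and so
$$-\sum_{k\in J}f(\widetilde Y_k)\ge\|\widetilde Y_J^-\|-2O_J.$$
Otherwise $\|\widetilde Y_J^-\|\le O_J$. Using the blocks of the first kind as intervals gives
$$D_N(f(\widetilde Y))\ge\|\widetilde Y^-\|-2\sum_JO_J.$$
By (ii),
$$\mathbb E\sum_JO_J\le C\ell\sqrt{\ell/N}\le C\tau c/n\le C\tau\sqrt c\,n^{-1/4}.$$
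Finally, (S.1) gives $|D_N(f(Y))-D_N(f(\widetilde Y))|\le2\|Y-\widetilde Y\|$. $\square$

**Lemma S.A.4.** *Along every sequence of regimes,*
$$\mathbb P(Y_k\ge0\text{ for }1\le k\le\ell)-\pi^{-1}\arcsin\varrho\to0.$$
*If $c$ is bounded, there is a subsequence along which $\varrho\to\varrho_*$ and*
$$\lim_{\eta\downarrow0}\limsup_T\mathbb P(\|Y^-\|\le\eta\tau)=\pi^{-1}\arcsin\varrho_*.$$

*Proof.* It suffices to consider subsequences on which $c\to\infty$ or $c$ is bounded.

If $c\to\infty$, Lemma S.A.3(ii) gives $\varrho\le C(1-1/(KL))^{\ell-1}\to0$. By Lemmas S.A.3(iii) and S.A.2(ii), $Y$ takes a negative value w.h.p.

Suppose $c$ is bounded. Then $A_k=a_1\cdots a_k$ is bounded away from zero for large $T$, and $\tau\asymp\ell^{3/2}$. In distribution, jointly in $k$,
$$\widetilde Y_k=\sqrt\ell\,A_kW(\theta_k),\qquad\theta_k=\ell^{-1}\Big(\mathrm{Var}\,g_0+\sum_{i=1}^kA_i^{-2}\,\mathrm{Var}\,g_i\Big).$$
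The increments of $\theta_k$ are uniformly of exact order $1/\ell$. Pass to a subsequence with $\theta_1\to\theta'$ and $\theta_\ell\to\theta''>\theta'$. Then $\varrho\to\varrho_*=\sqrt{\theta'/\theta''}$.

Let $\underline W=\min_{[\theta',\theta'']}W$. We have $\mathbb P(\underline W=0)=0$, and Lévy's arcsine law gives
$$\mathbb P(\underline W>0)=\pi^{-1}\arcsin\sqrt{\theta'/\theta''}.$$
On $\{\underline W>0\}$, $\liminf_T\min_k\widetilde Y_k/\sqrt\ell>0$. On $\{\underline W<0\}$, $W$ is below some negative level on an interval containing a positive fraction of the $\theta_k$, so $\liminf_T\|\widetilde Y^-\|/\tau>0$. Lemma S.A.3(i) transfers the resulting probability bounds to $Y$ and proves both claims. $\square$

We use Ehrhard's (1983) inequality in the following form. For the standard Gaussian measure $\gamma$, nonempty closed convex sets $A,B$ and $t\in(0,1)$,
$$\Phi^{-1}\big(\gamma(tA+(1-t)B)\big)\ge t\,\Phi^{-1}(\gamma(A))+(1-t)\,\Phi^{-1}(\gamma(B)).$$

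**Lemma S.A.5.** *Let $H$ be a centered Gaussian vector with nonnegative covariances and $s^2=\mathrm{Var}\,S(H)>0$. Let $q=Q_\lambda(H)$ with $\lambda<\infty$.*

*(i) The probability that $q$ lies in a given interval of length $\eta$ is at most $\eta/s$.*

*(ii) If $Z$ is standard normal and independent of $H$, then for every $\sigma\ge0$,*
$$\mathbb P(\sigma(Z-z)+q>0)\le\max\{\alpha,\mathbb P(q\ge0)\}.$$

*Proof.* Write $H=\zeta y+H'$, where $\zeta=S(H)/s$ and $y=\mathrm{Cov}(H,\zeta)$. Then $H'$ is independent of $\zeta$, $y\ge0$ and $S(y)=s$. The function $t\mapsto Q_\lambda(H'+ty)$ increases at rate at least $s$. Conditioning on $H'$ proves (i). It also shows that $0<\mathbb P(q\ge x)<1$ for every $x$.

Since $Q_\lambda$ is concave, Ehrhard's inequality shows that $\psi(x)=\Phi^{-1}(\mathbb P(q\ge x))$ is concave. It is finite and nonincreasing, and it tends to $+\infty$ as $x\to-\infty$. A supporting line at zero therefore has negative slope, so
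$$\psi(x)\le\psi(0)-x/b\quad\text{for some }b\in(0,\infty).$$

Let $z'=\min\{z,-\psi(0)\}$. Since $q\le S(H)$, we have $\mathbb P(q\ge0)\le1/2$, so $z'\ge0$. The bound on $\psi$ implies that $q$ is stochastically smaller than $b(Z'-z')$, where $Z'$ is standard normal and independent of $Z$. Hence
$$\mathbb P(\sigma(Z-z)+q>0)\le1-\Phi\Big(z'\frac{\sigma+b}{\sqrt{\sigma^2+b^2}}\Big)\le1-\Phi(z').$$
The last expression equals $\max\{\alpha,\mathbb P(q\ge0)\}$. $\square$

## S.B Proofs of the Results in Section 3

### Proof of Theorem 3.1

Part (i) follows from Lemmas S.A.1 and S.A.2(i). For part (ii), use $\lambda_n\le n$ and Lemma S.A.2(iii) with $y=0$. Then $\Lambda(V)/\sigma=W(1)-z+o_{\mathbb P}(1)$. $\square$

### Proof of Theorem 3.2

For $\lambda=\infty$, the maximum over $I$ in the definition of $p_T$ is attained at a single regime. Lemma S.A.4 holds along every sequence of regimes, and hence uniformly. This gives the formula for $p_T(\infty)$.

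For the size bound, it suffices to show that every sequence of null laws, indexed by sample sizes tending to infinity, has a subsequence along which
$$\limsup\mathbb P(\Lambda(V)>0)\le\max\{\alpha,p\},\qquad p=\lim p_T(\lambda).$$

Pass to a subsequence on which $p_T(\lambda)$ converges, the number of regimes is constant, and each regime $j$ is of one of three types:

- *diffusive*, if $c_j\ge n^{3/2}$;
- *intermediate*, if $c_j<n^{3/2}$ and $c_j\to\infty$;
- *persistent*, if $c_j$ is bounded.

Since $\Lambda$ is positively homogeneous, we may normalize so that $\max_j\omega_j\tau_j=1$. We may also assume that each $\omega_j\tau_j$ converges. Call a regime *negligible* if this limit is zero.

Write $V^{(j)}$ for the errors in regime $j$. By Lemma S.A.3, $S(V^{(j)})=O_{\mathbb P}(\omega_j\tau_j)$. Since $KN\le n^2$,
$$G(V)\ge\sum_jD_N(f(V^{(j)})),\tag{S.3}$$
and every term on the right is nonnegative.

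*Step 1: intermediate regimes.* Suppose an intermediate regime is not negligible. By (S.3) and Lemma S.A.3(iii)–(iv), $G(V)\to\infty$ in probability. We have $S(V)=O_{\mathbb P}(1)$, and $\lambda_n$ is bounded away from zero. The rejection probability therefore tends to zero. From now on, all intermediate regimes are negligible.

*Step 2: diffusive regimes.* Let $V^d$ be the concatenation of the diffusive regimes. It satisfies Assumption 2.1 with a bounded scale $\sigma_d$, and
$$\sqrt n\,\Delta_T\le n^{-1/16}+\sqrt n\,T^{-\kappa^2}\to0.$$
Put $\sigma_d=0$ if there is no diffusive regime.

Each junction of the concatenation splits at most one member of a family of disjoint intervals. Hence $D_n(V)\ge D_{n-K}(V^d)$. Lemmas S.A.1 and S.A.2(i) give
$$\widehat\sigma(V)\ge\sigma_d-o_{\mathbb P}(1),\qquad S(V^d)=\sigma_dZ+o_{\mathbb P}(1).$$
Here $Z$ is standard normal and independent of the variables $g$ of all other regimes.

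Let $I$ be the union of the persistent regimes that are not negligible. By (S.3) and Lemma S.A.3(iv),
$$\Lambda(V)\le\sigma_d(Z-z)+S(\widetilde V_I)-\lambda_nG(V)+o_{\mathbb P}(1),\tag{S.4}$$
$$G(V)\ge\|\widetilde V_I^-\|-o_{\mathbb P}(1),\qquad\|V_I-\widetilde V_I\|=o_{\mathbb P}(1).\tag{S.5}$$

If $I$ is empty, the normalization forces $\sigma_d$ to be bounded away from zero. Then (S.4) gives $\limsup\mathbb P(\Lambda(V)>0)\le\alpha$. Suppose from now on that $I$ is not empty.

*Step 3: $\lambda=\infty$.* Here $\lambda_n\to\infty$. By (S.4), rejection implies $G(V)\le O_{\mathbb P}(1)/\lambda_n$. Fix one regime in $I$. By (S.5), for every $\eta>0$,
$$\mathbb P(\Lambda(V)>0)\le\mathbb P(\|Y^-\|\le\eta\tau)+o(1).$$
By Lemma S.A.4, along a further subsequence the upper limit of the left side is at most $\lim\mathbb P(Y\ge0)$. This limit is at most $p$.

*Step 4: $\lambda<\infty$.* Here $\lambda_n\to\lambda$, and $\|\widetilde V_I\|=O_{\mathbb P}(1)$ by Lemma S.A.3(ii). With $q=Q_\lambda(\widetilde V_I)$, (S.4) and (S.5) give
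$$\Lambda(V)\le\sigma_d(Z-z)+q+o_{\mathbb P}(1),\qquad Q_\lambda(V_I)=q+o_{\mathbb P}(1).$$

In a persistent regime, the coefficient of $g_i$ in $S(\widetilde Y)$ is at least a fixed multiple of $\ell-i+1$ for $1\le i\le\ell$. So $\mathrm{Var}\,S(\widetilde V_I)$ is bounded away from zero. By Lemma S.A.5(i), both $o_{\mathbb P}(1)$ terms can be removed from the probabilities at a cost of $o(1)$. Lemma S.A.5(ii) then yields
$$\mathbb P(\Lambda(V)>0)\le\max\{\alpha,\mathbb P(q\ge0)\}+o(1)=\max\{\alpha,\mathbb P(V_I\in\mathcal C_\lambda)\}+o(1).$$
The right side is at most $\max\{\alpha,p\}+o(1)$. $\square$

## S.C Proofs of the Results in Section 4

### Proof of Theorem 4.1

The function $f$ is increasing, with Lipschitz constant $1+1/n$. By (S.1),
$$\widehat\sigma(x+\mu)\le\widehat\sigma(x)+\frac{\|\mu^-\|}{\sqrt{2n}},\qquad G(x+\mu)\le G(x)+\Big(1+\frac1n\Big)\|\mu^-\|.$$
The definition of $\lambda_n$ now gives (4.1). Since $\mathcal C_\lambda\subseteq\mathcal C_{\min(\lambda,n)}$, monotonicity follows.

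The map $\Lambda$ is continuous and positively homogeneous, so $\Lambda(x+\delta\mu)/\delta\to\Lambda(\mu)$ for each $x$. Since $f(\mu)^-=\mu^-$, we have $G(\mu)\le\|\mu^-\|$. Hence
$$\Lambda(\mu)\ge Q_{\min(\lambda,n)}(\mu)+\lambda_n\|\mu^-\|/n.$$
Let $\mu\in\mathcal C_\lambda$ be nonzero. Both terms on the right are nonnegative. The second is positive if $\mu^-\ne0$, and the first is positive otherwise. So every realization is rejected for large enough $\delta$, and the power tends to one by dominated convergence. $\square$

### Proof of Theorem 4.2

For $\mu\in\mathcal M_T$ we have $\|\mu^-\|\le M\sigma$. By (4.1), (S.1), Theorem 3.1(i) and Lemma S.A.2(iii),
$$\Lambda(V+\mu)\ge\Lambda(V-\mu^-)+\|\mu^+\|\ge\sigma W(1)+S(\mu)-z\sigma-o_{\mathbb P}(\sigma).$$
In the other direction, use $G\ge0$, (S.1) and $\|\mu^+\|\le S(\mu)+M\sigma$ to get
$$\Lambda(V+\mu)\le\sigma W(1)+\Big(1+\frac z{\sqrt{2n}}\Big)S(\mu)-z\sigma+o_{\mathbb P}(\sigma).$$
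Both remainders are uniform in $\mu$. The result follows because $\sup_x|\Phi((1+\eta)x-z)-\Phi(x-z)|\to0$ as $\eta\to0$. $\square$

## S.D Proofs of the Results in Section 5

### Proof of Theorem 5.1

With $e$ independent of $V$,
$$\mathbb E\beta_\varphi(\delta V_I)=\mathbb E\varphi\big(\delta(V_I+e_I/\delta)+e_{I^c}\big).$$
The vector $V_I$ has a density on $\mathbb R^I$, and translation is continuous in $L^1$. Conditionally on $e$, the total variation distance between $V_I+e_I/\delta$ and $V_I$ therefore tends to zero as $\delta\to\infty$. By dominated convergence and Assumption 2.3,
$$\limsup_{\delta\to\infty}\mathbb E\beta_\varphi(\delta V_I)=\limsup_{\delta\to\infty}\mathbb E\varphi(\delta V_I+e_{I^c})\le\alpha_T(\varphi).$$
Fatou's lemma gives (5.1).

Suppose $\varphi$ has monotonic power. Since $V_I\neq0$ almost surely, the integrand in (5.1) is at least $\beta_\infty(\varphi)$ on $\{V_I\in\mathcal C_\lambda\}$. Take the supremum over the null laws and over $I$. $\square$

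### Proof of Theorem 5.2

By Theorem 4.1, $\varphi_\lambda$ has monotonic power and $\beta_\infty(\varphi_\lambda)=1$. Theorem 5.1 then gives $\alpha_T(\varphi_\lambda)\ge p_T(\lambda)$.

White noise belongs to the family and satisfies Assumption 2.1 with $\Delta_T=T^{-1/3}$. Theorem 3.1 thus gives $\alpha_T(\varphi_\lambda)\ge\alpha-o(1)$. Combining these bounds with Theorem 3.2,
$$\alpha_T(\varphi_\lambda)=\max\{\alpha,p_T(\lambda)\}+o(1).$$

So (a) implies (c). Statement (c) implies (b) with $\varphi_T=\varphi_\lambda$, and (b) implies (a) by Theorem 5.1. The condition on $\varrho_T$ follows from the formula in Theorem 3.2.

By Theorem 5.1, a level-$\alpha$ test with monotonic power has limiting power at most $\alpha/\max\{\alpha,p_T(\lambda)\}$. The randomized test $\alpha\varphi_\lambda/\max\{\alpha,\alpha_T(\varphi_\lambda)\}$ has level $\alpha$ and monotonic power, and it attains this bound up to $o(1)$. $\square$

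### Proof of Corollary 5.1

For root $a$, take $L=\min\{T,1/(1-a)\}$. The family then satisfies Assumptions 2.2 and 2.3 when $K$ is large enough. Since $\varrho_T\to e^{-c}$, part (i) follows from Theorem 5.2.

For (ii), take any sequence of roots $a_T$. If $T(1-a_T)\to\infty$, then $\mathbb P(V\in\mathcal C_\lambda)\to0$ by Lemma S.A.3(ii)–(iii).

Otherwise, along a subsequence, $a_T=e^{-c_T/T}$ with $c_T\to c'\in[c,\infty)$. Up to scale we may take $V_t=U(c_Tt/T)$. Then, almost surely,
$$\frac{c_T}{T}Q_\lambda(V)\to\int_0^{c'}U-\lambda\int_0^{c'}U^-.$$
The limit has no atom, by the uniform bound in Lemma S.A.5(i). Every $c'\ge c$ arises in this way. Hence $p_T(\lambda)$ converges to the stated supremum.

For (iii), take the random shape $m(r)=U(cr)$ and put $\mu_t=m(t/T)$. The law of $\mu$ belongs to $\mathbf P_T$. The representation $U(s)=e^{-s}W(e^{2s})$ and the arcsine law give $\mathbb P(m>0)=p$. By consistency and dominated convergence,
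$$\mathbb E[\beta_{\varphi_T}(\mu)\mid m>0]\to1.$$
By (5.1),
$$\mathbb E\Big[\liminf_{\delta\to\infty}\beta_{\varphi_T}(\delta\mu)\ \Big|\ m>0\Big]\le\alpha/p+o(1).$$
Subtracting the two shows that, for each large $T$, some positive continuous shape has the asserted fall in power. $\square$

## S.E Proof of the Result in Section 6

### Proof of Theorem 6.1

(i) If $\mu$ is nondecreasing, a descent of $x+\mu$ is also a descent of $x$.

The sequence $m_k=-\sum_{t\le k}(\mu_t-\bar\mu)$ is concave and vanishes at $k=0$ and $k=T$. Its maximum is $\|\mu-\bar\mu\|/2$. By summation by parts, concavity and $|w_t|\le1/2$,
$$S(\mu^\circ)=T^{-1}\sum_km_k\ge\|\mu-\bar\mu\|/4\ge\|\mu^\circ\|/2.$$
By (S.1), it follows that
$$|\widehat\sigma(x^\circ+\mu^\circ)-\widehat\sigma(x^\circ)|\le2S(\mu^\circ)/\sqrt{2n}.\tag{S.6}$$
When $n\ge2z^2$, adding $\mu$ therefore cannot decrease $S(x^\circ)-z\widehat\sigma(x^\circ)$.

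(ii) We argue along subsequences, as in the proof of Theorem 3.2.

Suppose first that all regimes are diffusive, and let $\sigma$ be the scale in Lemma S.A.3(iii). The weights $w_t$ are bounded and monotone. By summation by parts, (S.2) remains valid after multiplying its summands by $w_t$. Every regime has length at least $T/K$, so the weighted Gaussian walk has total standard deviation $\sigma^\circ\asymp\sigma$. Thus $(w_tV_t)$ satisfies Assumption 2.1 with scale $\sigma^\circ$ and $\sqrt n\,\Delta_T\to0$.

The vector $(w_t\bar V)$ has sum zero and norm at most $|S(V)|/2=O_{\mathbb P}(\sigma)$. By (S.1) and Theorem 3.1(i),
$$S(V^\circ)/\sigma^\circ\Rightarrow\mathscr N(0,1),\qquad\widehat\sigma(V^\circ)/\sigma^\circ\to1\text{ in probability}.\tag{S.7}$$
The limiting rejection probability is therefore at most $\alpha$.

Suppose next that some regime has $c<n^{3/2}$. Then $h/L\le Kn^{-1/2}$. Fix an integer $M$. On the first $3Mh$ dates of that regime,
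$$\mathbb E\max_{k\le3Mh}\Big|\widetilde Y_k-\widetilde Y_0-\sum_{i=1}^kg_i\Big|\le\sum_{i\le3Mh}(1-a_i)\,\mathbb E|\widetilde Y_{i-1}|\le\frac{CMh}{\sqrt L}=o(\sqrt h).$$
Also, $\max_k|Y_k-\widetilde Y_k|=o_{\mathbb P}(\sqrt h)$ by Lemma S.A.3(i).

Split these dates into $M$ stretches of length $3h$. In each stretch, consider the event that the walk $\sum g_i$ does all of the following:

- in the first third, it stays within $\sqrt h$ of its value at the start of that third;
- across the middle third, it falls by more than $5\sqrt h$;
- in the last third, it stays within $\sqrt h$ of its value at the start of that third.

These $M$ events are independent. By Brownian embedding and scaling, each has probability at least some $\eta>0$ that depends only on $K$. Each gives a descent of the walk with a gap of at least $2\sqrt h$. So $V$ has a descent with probability at least $1-(1-\eta)^M-o(1)$. Since $M$ is arbitrary, the rejection probability tends to zero.

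(iii) A descent of $V$ requires an interval of $h$ dates on which $V$ has one strict sign. At least $h/K$ consecutive dates of that interval lie in one regime. In the variance clock of that regime, they span at least $1/(Cn^2)$.

By Lemma S.A.3(iii), each regime satisfies Assumption 2.1 with $n^k\Delta_T\to0$ for every $k$. So this span eventually exceeds $2/\lceil\Delta_T^{-1/4}\rceil$, and Lemma S.A.2(ii) rules out such an interval w.h.p.

Hence w.h.p. $V$ has no descent, and then neither does $V+\mu$ for any nondecreasing $\mu$. The conclusion follows from (S.6) and (S.7), as in the last step of the proof of Theorem 4.2. $\square$
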